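# UNIQUE FACTORIZATION OF POSITIVE-DENSITY ENVIRONMENTS, UP TO WHITE NOISE AND GAUSSIAN TWINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that ignore distractors presuppose that an environment divides into a core, which carries the reward, and a nuisance, which runs independently of it. We determine when this division is well defined. Our standing assumption is that all finite observation sequences have positive density. The dynamics may be controlled, non-Markov and nonstationary, and the components may be mixed by any measurable bijection applied to each observation. We first discard the part of each observation that is pure noise. Any two decompositions into independent processes then have a common refinement, with exactly one exception: two reward-free Gaussian components with equal covariances. Even in that case there is a unique smallest core. It suffices for optimal control and is unchanged by adding independent distractors of positive density. With finitely many hidden states the exception cannot occur, so the noise-reduced model factors uniquely into its core and finitely many prime distractors. For finite rational models we compute this factorization in polynomial time. This yields a decision rank that such distractors cannot inflate, however predictable they are.

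## 1 INTRODUCTION

A warehouse robot's camera records a moving forklift, a television on the wall, and sensor grain. The grain is fresh in every frame. The television and the forklift both have memory, but only the forklift matters. All three reach the robot as one unlabelled array of pixels.

The decision Hankel matrix of Anonymous (2027) tabulates the value of every policy tree at every history. Its rank ignores the grain. It does not ignore the television, because a tree may branch on it. In Appendix A.1 of that work, a predictable nuisance with 1024 values raises the rank from 4 to 4096. The two remedies offered there, core-only branching and a nuisance quotient theorem, both take the core–nuisance split as given.

This leaves a prior question: *does the law of an environment determine its core at all?* For independent frames, decompositions into independent parts are far from unique (Hyvärinen & Pajunen, 1999). If the same held for processes, removing one distractor could block the removal of another, and two correct algorithms could return incomparable cores.

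Under positivity, we show that temporal dependence removes every ambiguity except a Gaussian one (Table 1). The predictability that inflates the decision rank is what makes a distractor identifiable.

**Table 1: What happens to independent, reward-free components of a positive environment.**

| Component | Identifiable? | Effect on the canonical core |
|---|---|---|
| independent across time | not in general; removed by reduction | none |
| two Gaussian processes with equal covariances | no; they can be rotated | none |
| reduced and prime, with no such pair present | yes, up to relabelling its values | none |

Our contributions, all for positive environments, are:

1. **An exact uniqueness criterion.** After noise reduction, two splits refine each other outside a Gaussian factor, on which both are linear. This gives a necessary and sufficient condition for identifiability under arbitrary measurable mixing (Section 3.2).
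2. **The canonical core.** Every noise-reduced environment has a smallest core and a largest independent nuisance (Section 3.3).
3. **Prime factorization.** With $n$ hidden states and any observation space, that nuisance factors uniquely into at most $n-1$ primes (Section 4.1).
4. **A distractor-invariant decision rank.** For finite rational POMDPs, the factorization and the decision rank of the core are computable in polynomial time (Section 4.2).

## 2 RELATED WORK

**Distractors in control.** Value-directed compression (Poupart & Boutilier, 2002) and the decision Hankel matrix preserve the values of all policies, including those that react to a distractor. Dietterich et al. (2018) and Trimponias & Dietterich (2023) study maximal exogenous sets of coordinates and linear subspaces in observed MDPs. Efroni et al. (2022) and Lamb et al. (2022) recover an endogenous state that is decodable and has deterministic or nearly deterministic dynamics. Liu et al. (2023) identify blocks of a world model under smoothness and variability conditions, and Wolfe (2010) studies observation abstractions in POMDPs. We assume no coordinates, decodability or smoothness. Our distractors may respond to actions, but given the actions they must be independent of the core.

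**Linear independent components.** The Darmois–Skitovich theorem makes linear ICA identifiable when at most one source is Gaussian (Comon, 1994). Ghurye & Olkin (1962) and Gutch & Theis (2012) treat finite-dimensional vector sources, and distinct spectra separate Gaussian ones (Belouchrani et al., 1997). We borrow from this literature the use of derivatives of the log characteristic function. Our setting requires a version in infinite dimension without moments.

**Nonlinear independent components.** The closest results are those of Hyvärinen & Morioka (2017), Hälvä et al. (2021) and Schell & Oberhauser (2023). They identify temporally dependent scalar sources under smooth mixing, given sufficient conditions on mixed derivatives of log densities. That log-density ratios linearize the problem goes back at least to Hyvärinen & Morioka (2016). Our criterion is necessary as well as sufficient. It covers discrete, vector and infinite-dimensional sources, and discontinuous mixing. It does not contain all the earlier results, some of which allow additive noise after mixing or restricted supports.

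**Products of graphs.** Connected graphs factor uniquely under the Cartesian product (Sabidussi, 1960; Vizing, 1963), and McKenzie (1971) proved refinement theorems for direct products. Our algorithm follows the strategy of Feigenbaum & Schäffer (1992) and Imrich (1998), who reduce other graph products to a Cartesian skeleton.

## 3 FACTORIZATIONS OF AN ENVIRONMENT

### 3.1 Setting

Let $(\mathcal O,\mathcal F)$ be a standard Borel observation space and $\mathcal A$ a finite action set. An *environment* assigns to each action word $\mathbf a\in\mathcal A^T$ a law $\mathbb P_{\mathbf a}$ of $(O_1,\dots,O_T)$. Deleting the last action corresponds to marginalizing the last observation. It also assigns uniformly bounded measurable mean rewards $r_{\mathbf a,a}:\mathcal O^T\to\mathbb R$, one for each next action $a$. An uncontrolled process is the case of one action and constant rewards.

The environment is *positive* if, for some probability $\mu$, every $\mathbb P_{\mathbf a}$ has a strictly positive density $p_{\mathbf a}$ with respect to $\mu^{\otimes T}$. We may and do take $\mu=\mathbb P_{a_0}$ for one fixed action $a_0$. Positivity constrains only the observations. Deterministic hidden dynamics seen through a full-support noisy sensor satisfy it.

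We identify a statistic of one observation with the $\sigma$-field it generates, modulo null sets. Everything below is therefore invariant under measurable relabelling of $\mathcal O$. For $A\subseteq\mathcal F$, let $A^T$ be the product $\sigma$-field on $\mathcal O^T$. We write $\vee$ for join and $\wedge$ for intersection.

**Definition 1 (Factorization).** *A factorization is a tuple $(A_0,\dots,A_k)$ of $\sigma$-fields that together generate $\mathcal F$, such that $A_0^T,\dots,A_k^T$ are independent under every $\mathbb P_{\mathbf a}$ and every reward is $A_0^T$-measurable. We call $A_0$ a core and the other factors distractors. A split is a factorization with $k=1$. A distractor is prime if it is nontrivial and is not the join of two nontrivial $\sigma$-fields that are independent in this sense.*

Trivial factors are allowed. One factorization *refines* another if each factor of the second is a join of factors of the first. Each factor is itself an environment, with zero rewards if it is a distractor.

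To isolate pure noise, fix a position $t\le T$. Write a point of $\mathcal O^T$ as $(o,c)$, where $o$ is the $t$-th observation and the *context* $c$ lists the others. Let $L^0(\mu)$ be the space of measurable real functions, with convergence in probability.

**Definition 2 (Features and reduction).** *The feature space $L$ is the smallest closed subspace of $L^0(\mu)$ that contains the constants and, for all $\mathbf a,t,a$ and almost all $c,c'$, the functions*
$$\log p_{\mathbf a}(\cdot,c)-\log p_{\mathbf a}(\cdot,c')\qquad\text{and}\qquad r_{\mathbf a,a}(\cdot,c).\tag{1}$$
*The reduction of the environment observes only $\mathcal F_{\rm red}=\sigma(L)$. The environment is reduced if $\mathcal F_{\rm red}=\mathcal F$.*

Reduction keeps what an observation says about the other observations and the rewards. Given the reduced process, what it discards is independent across time. The reduction is itself reduced (Lemma 7).

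**Definition 3 (Gaussian twins).** *Two nontrivial distractors in one factorization are Gaussian twins if they are generated by sequences of functions $(g_k)$ and $(g'_k)$ such that, under every $\mathbb P_{\mathbf a}$, the arrays $(g_k(O_t))_{k,t}$ and $(g'_k(O_t))_{k,t}$ are Gaussian with the same covariance.*

Two independent copies of a Gaussian autoregression are the basic example.

### 3.2 Exact uniqueness

**Theorem 1 (Structure of two splits).** *Let $(A_0,A_1)$ and $(B_0,B_1)$ be splits of a reduced positive environment, and put $C_{ij}=A_i\wedge B_j$. There is a closed subspace $W\subseteq L^2(\mu)$ of centered functions, possibly zero, such that:*

*(i) **Refinement.** $(C_{00},C_{01},C_{10},C_{11},\sigma(W))$ is a factorization.*

*(ii) **Gaussian remainder.** The variables $w(O_t)$, for $w\in W$ and $t\le T$, are jointly Gaussian under every $\mathbb P_{\mathbf a}$.*

*(iii) **Linearity.** There are orthogonal decompositions $W=W^A_0\oplus W^A_1=W^B_0\oplus W^B_1$, with $W^A_i\cap W^B_j=0$ for all $i,j$, such that*
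$$A_i=C_{i0}\vee C_{i1}\vee\sigma(W^A_i),\qquad B_j=C_{0j}\vee C_{1j}\vee\sigma(W^B_j).$$

*(iv) **Twins.** If $W\neq0$, then $\sigma(W^A_0)$ and $\sigma(W^A_1)$ are Gaussian twins.*

The proof proceeds in four steps. Contexts of independent factors can be varied separately, so each split acts on features as a linear projection. Both projections can be moved between the arguments of the third derivative of the log characteristic function, which forces the range of their commutator to be Gaussian. Alternating projections then detach this Gaussian space from the rest. Finally, the polar part of the commutator exchanges the two halves of that space and preserves all covariances. Appendix A has the details.

**Corollary 2 (Identifiability criterion).** *Consider a reduced positive environment.*

*(i) Every two factorizations have a common refinement if and only if no factorization contains Gaussian twins.*

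*(ii) Suppose the rewards are constant and the environment factors into primes $A_1,\dots,A_k$. Then every factorization is a grouping of the $A_i$ if and only if no two of them are Gaussian twins. This holds in particular if all but at most one of the $A_i$ have a feature that is non-Gaussian under $\mu$.*

Part (ii) is a nonlinear counterpart of Comon's theorem. Take independent sources that are positive, reduced and prime, with no two of them twins, and mix them by any measurable injection. Every invertible demixing into independent processes then returns groups of the original sources, up to relabelling.

### 3.3 The canonical core

Twins make individual distractors ambiguous, but they leave the core well defined.

**Theorem 3 (Canonical core).** *For every positive environment:*

*(i) **Existence.** Its reduction has a unique split $(C^\star,N^\star)$ such that $C^\star\subseteq A_0$ and $A_1\subseteq N^\star$ for every split $(A_0,A_1)$ of the reduction.*

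*(ii) **Invariance.** For every split $(A_0,A_1)$ of the original environment, the environment $A_0$ has the same canonical core $C^\star$.*

*(iii) **Sufficiency.** For every discount $\gamma\in(0,1)$, the optimal action values are almost surely functions of the past actions and the past $C^\star$-observations.*

By (ii), one may adjoin any independent positive process and scramble the joint observation by a bijection without changing the core.

## 4 FINITE-STATE ENVIRONMENTS

### 4.1 Prime factorization

A POMDP with $n$ hidden states has laws $b_0^\top G_{a_1}(do_1)\cdots G_{a_T}(do_T)\mathbf 1$. Here $b_0$ is the initial belief, and $G_a(do)$ is the $n\times n$ joint kernel of the next state and observation. Its mean rewards are $b_h^\top r_a$, where $b_h$ is the belief at history $h$.

**Theorem 4 (Unique prime factorization).** *The reduction of a positive POMDP with $n$ hidden states and a standard Borel observation space has no Gaussian twins. It has a factorization $(C^\star,N_1,\dots,N_k)$ with every $N_i$ prime and $k\le n-1$. Every factorization of the reduction is a grouping of these factors. In particular, the primes are unique up to order.*

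With constant rewards the core is trivial, and this is a unique factorization theorem for reduced positive hidden Markov processes.

### 4.2 Computing the core

Now let $\mathcal O$ be finite. The *decision rank* is the rank of the matrix of expected discounted returns, with histories as rows and finite policy trees as columns (Anonymous, 2027). Let $d^\star$ be the rank of the columns whose trees branch only on $C^\star$.

**Theorem 5 (Polynomial-time factorization).** *For a positive finite POMDP given explicitly with rational data:*

*(i) The reduction, all its splits, $C^\star$, the prime distractors and $d^\star$ are computable in polynomial time.*

*(ii) The values of $d^\star$ trees determine all optimal action values.*

*(iii) $d^\star$ is at most the decision rank of the core of any split. It is unchanged by adjoining an independent positive finite distractor and relabelling the observations.*

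**Algorithm 1: Canonical core of a positive finite POMDP**

1. Merge the observations that no feature separates.
2. Compute a dissimilarity $\delta$ between the remaining observations that is additive across every split (Appendix B.2).
3. Join $o\ne o'$ when $\delta(o,x)+\delta(x,o')>\delta(o,o')$ for all $x\notin\{o,o'\}$.
4. Factor this graph into Cartesian primes.
5. Test each grouping of the graph's coordinates into two parts, and keep those that are splits.

## 5 THE FACTORIZATION AT WORK

**Predictable nuisance is removed.** Take the four-state core and sticky nuisance chain of Anonymous (2027), started independently. Both have positive transition matrices, so Theorem 5 gives $d^\star\le4$ for every nuisance size, with no split supplied. A cue that predicts nothing but changes a reward stays in the core, since rewards are core-measurable.

**Quasi-Gaussian sources are identifiable.** Consider the stationary Markov chain with pair density proportional to $\exp(xy-x^4-y^4)$. Hyvärinen & Morioka (2017) exclude it as quasi-Gaussian. Its features are spanned by $1$ and $x$, so it is reduced, and it is prime by Lemma 8. The feature $x$ has lighter tails than any nondegenerate Gaussian. By Corollary 2, any finite number of independent copies can be recovered from any injective measurable mixture.

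**Reduction is needed.** Draw $e_t\in\{0,\dots,5\}$ independently with probabilities $2^{e}/63$. Both $(e\bmod2,\lfloor e/2\rfloor)$ and $(\lfloor e/3\rfloor,e\bmod3)$ are splits. This is the polynomial identity of Nakayama & Hashimoto (1950). A common refinement would make the conditional expectations given $e\bmod 2$ and given $\lfloor e/3\rfloor$ commute, so these two distinct bits would be independent. But $\Pr(e\text{ odd})=2/3$, while $\Pr(e\text{ odd}\mid e<3)=2/7$.

**Positivity cannot simply be dropped.** Observe $(e_{t-1},e_t)$ instead. Each interior observation is now determined by its neighbors, so there is no noise to discard. Both splits persist, and the same conditional expectations still fail to commute.

## 6 IMPLICATIONS FOR LATENT PREDICTION

**The order of removal does not matter.** In a reduced positive POMDP with $n$ hidden states, repeatedly split any nontrivial distractor off the current core. By Theorem 4, this ends at $C^\star$ after at most $n-1$ steps, whatever choices are made.

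**Exact factorizations have few spurious solutions.** On a reduced positive environment, an invertible encoder with exactly independent output streams cannot entangle the true components, except by rotating Gaussian twins. No architectural restriction is needed for this.

**Scope.** The results concern exact population laws and mixing applied frame by frame. They give no sample bounds. They do not cover a noiselessly observed deterministic cycle, or nuisance driven by the core. The core $C^\star$ is the smallest independent factor carrying the reward, and a particular optimal policy may need less.

## 7 CONCLUSION

When observation sequences have positive density, the split into a core and an independent nuisance need not be assumed. Once pure noise is removed, the law of the environment determines a smallest core, and Gaussian twins are the only obstruction to a common refinement of its factorizations. For finite models the whole structure is computable in polynomial time.

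## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## A GENERAL FACTORIZATION THEORY

### A.1 Preliminaries

Constants count as Gaussian. We use four classical facts.

- **(F1)** A characteristic function that agrees near zero with a Gaussian one is Gaussian. If a sum of two independent variables is Gaussian, so is each summand (Cramér).
- **(F2)** If Gaussian variables converge in probability, the limit is Gaussian and the convergence holds in $L^2$.
- **(F3)** If orthogonal projections $P,Q$ on a Hilbert space have ranges that meet only in $0$, then $(PQ)^nw\to0$ for every $w$ (von Neumann).
- **(F4)** If $\xi_n$ are independent and $\prod_n|\mathbb E e^{\mathrm is\xi_n}|>0$ for all small $s$, then $\sum_n(\xi_n-c_n)$ converges almost surely for some constants $c_n$ (Doob, 1953, Chapter III).

The space $L^0(\mu)$ is Polish, and the functions in (1) depend measurably on the contexts. Hence $L$ exists: it is the closed span of the constants and the supports of the laws of these random functions.

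**Lemma 6 (Sections and independent sums).**

*(a) A measurable $g$ on $\mathcal O^T$ is $A^T$-measurable if and only if, in each coordinate, almost all its sections are $A$-measurable.*

*(b) Let $A,A'$ be independent under $\mu$. Suppose $f_n$ is $A$-measurable, $g_n$ is $A'$-measurable, and $f_n+g_n$ converges in probability. Then, along a subsequence, $f_n-c_n$ and $g_n+c_n$ converge almost surely for some constants $c_n$.*

*(c) If $A,A'$ are independent, $D\subseteq A$ and $A\subseteq D\vee A'$, then $D=A$.*

*Proof.* (a) Replace $g$ by $\arctan g$. Under $\mu^{\otimes T}$, conditional expectation onto $A^T$ is the product of the commuting conditional expectations in the single coordinates.

(b) Pass to an almost surely convergent subsequence and view the sum as $f_n(x)+g_n(y)$ on a product space. Fix a $y$ for which it converges for almost every $x$, and take $c_n=-g_n(y)$.

(c) For bounded $A$-measurable $f$, independence gives $f=\mathbb E[f\mid D\vee A']=\mathbb E[f\mid D]$. □

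### A.2 Reduction and linearization

**Lemma 7 (Reduction).** *The reduction of a positive environment is positive and has the same rewards and features. The law of the next reduced observation, given the history and action, depends only on the reduced history and that action.*

*Proof.* Rewards are $\mathcal F_{\rm red}^T$-measurable by Lemma 6(a). Fix $\mathbf a$ and write $p=p_{\mathbf a}$. For each $t$, Fubini's theorem gives a context $c'$ such that $p(\cdot,c')$ is positive and integrable, and $p(\cdot,c)/p(\cdot,c')$ is $\mathcal F_{\rm red}$-measurable for almost every $c$. Put
$$k_t=\frac{p(\cdot,c')}{\mathbb E_\mu[p(\cdot,c')\mid\mathcal F_{\rm red}]},\qquad q(o_1,\dots,o_T)=\frac{p(o_1,\dots,o_T)}{\prod_t k_t(o_t)}.$$
By Lemma 6(a), $q$ is $\mathcal F_{\rm red}^T$-measurable. Since $\mathbb E_\mu[k_t\mid\mathcal F_{\rm red}]=1$, it is the density of the reduced process. The log ratios (1) for $p$ and $q$ differ by constants, so the feature spaces agree.

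For bounded $\mathcal F_{\rm red}$-measurable $g$, the conditional mean of $g(O_T)$ given the earlier observations $c$ is $\int g\,q(\cdot,c)\,d\mu\big/\int q(\cdot,c)\,d\mu$. This depends only on the reduced history. □

**Lemma 8 (Splits act linearly on features).** *Let $(A_0,A_1)$ be a split of a positive environment, and let $L_i$ be the feature space of the environment $A_i$. Then $L=L_0+L_1$, and $L_i$ consists of the $A_i$-measurable elements of $L$. If the environment is reduced, then $A_i=\sigma(L_i)$.*

*Proof.* The measure $\mu$ and every density factor across the split. Hence
$$\log p_{\mathbf a}(\cdot,c)=\ell_0(c_0)+\ell_1(c_1),$$
where $\ell_i(c_i)$ is a section of the log density of factor $i$. The two parts $c_0,c_1$ of the context are independent under $\mu^{\otimes(T-1)}$.

The space $L_0+L_1$ is closed by Lemma 6(b) and contains the functions (1). So it contains $L$.

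Conversely, by Fubini's theorem $\log p_{\mathbf a}(\cdot,c)$ lies in a single coset of $L$ for almost every $c$. Fixing a typical $c_1$ shows that $\ell_0(c_0)$ lies in a single coset for almost every $c_0$. Thus $\ell_0(c_0)-\ell_0(c_0')\in L$ almost surely. The reward sections also lie in $L$, so $L_0\subseteq L$. Likewise $L_1\subseteq L$.

If $f_0+f_1$ is $A_0$-measurable, with $f_i\in L_i$, then $f_1$ is independent of itself and hence constant. The case of $A_1$ is symmetric. The last claim follows from Lemma 6(c). □

### A.3 The commutator is Gaussian

Fix two splits of a reduced positive environment, and let $V$ be $L$ modulo constants. By Lemma 8 they define complementary projections $P_0,P_1$ and $Q_0,Q_1$ on $V$. The range of $P_i$ consists of the $A_i$-measurable features, and that of $Q_j$ of the $B_j$-measurable features. Write
$$P=P_0,\qquad Q=Q_0,\qquad J=PQ-QP,\qquad V_{ij}=P_iV\cap Q_jV.$$
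Direct multiplication gives
$$JP_i=P_{1-i}J,\qquad JQ_j=Q_{1-j}J.\tag{2}$$
Let these operators act coordinatewise on $V^T$. For $x\in V^T$ put $X(x)=\sum_tx_t(O_t)$, which is defined up to a constant.

**Lemma 9 (Gaussian commutator).** *For every $\mathbf a\in\mathcal A^T$ and $f\in V^T$, the variable $X(Jf)$ is Gaussian under $\mathbb P_{\mathbf a}$.*

*Proof.* Let $m(x)=|\mathbb E_{\mathbf a}e^{\mathrm iX(x)}|$. Independence gives $m(x)=m(P_0x)\,m(P_1x)$. So for $u\in P_0V^T$ and $v\in P_1V^T$,
$$m(x+u+v)\,m(x)=m(x+u)\,m(x+v).\tag{3}$$

Put $w=Jf$, and let $F$ be the span of $f,Pf,Qf,PQf,QPf,Pw,Qw$. On a ball about zero in this finite-dimensional space, $K=-\log m$ is finite and continuous. We take derivatives of $K$ on this ball in the sense of distributions. They commute and are linear in the direction.

By (3), $\partial_u\partial_vK=0$ whenever $u,v\in F$ lie in the ranges of $P_0$ and $P_1$ respectively. Therefore, whenever $x,y,Px,Py\in F$,
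$$\partial_{Px}\partial_yK=\partial_{Px}\partial_{Py}K=\partial_x\partial_{Py}K.$$
The same holds for $Q$. Writing $[x,y,z]=\partial_x\partial_y\partial_zK$, we obtain
$$[PQf,w,w]=[Qf,Pw,w]=[f,Pw,Qw]=[Pf,w,Qw]=[QPf,w,w].$$
This is the calculation by which the center of a cubic form is shown to be commutative (Harrison, 1975). It gives $\partial_w^3K=0$.

Mollifications of $K$ are therefore polynomials of degree at most two along lines parallel to $w$, and they converge locally uniformly to $K$. So $K(sw)$ is such a polynomial for small $s$. It is even, nonnegative and zero at zero. Hence $m(sw)^2=e^{-\beta s^2}$ near zero, for some $\beta\ge0$. This is the characteristic function of the difference of two independent copies of $X(w)$, and (F1) finishes the proof. □

Let $W\subseteq V$ consist of the limits in probability of representatives of elements of $JV$. By Lemma 9, positivity and (F2), $X(w)$ is Gaussian under $\mathbb P_{\mathbf a}$ for every $w\in W^T$.

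Represent elements of $W$ by functions centered under $\mu$. By (F2), $W$ is a closed subspace of $L^2(\mu)$ in which $JV$ is dense. It is invariant under $P_i$ and $Q_j$, by (2) and Lemma 6(b). These act on $W$ as orthogonal projections, since independent variables are uncorrelated.

### A.4 Detaching the Gaussian space

If all features were square integrable, the next lemma would follow from the two-subspace decomposition of Halmos (1969). A bound on characteristic functions replaces the missing moments.

**Lemma 10 (Decomposition).** *$V=W+\sum_{i,j}V_{ij}$, and $J$ is injective on $W$. In particular $W\cap V_{ij}=0$.*

*Proof.* We first show that
$$z\in Q_0V\ \text{ and }\ P_1z\in W\quad\Longrightarrow\quad z\in W+V_{00}.\tag{4}$$
Put $w=P_1z$. Define $z_0=z$, $z_1=P_0z_0$, $z_2=Q_0z_1$, and so on alternately, and let $w_k=z_{k-1}-z_k$. Then
$$w_1=w,\qquad w_2=-Q_1w_1,\qquad w_3=-P_1w_2,\qquad\dots$$
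So every $w_k$ lies in $W$. Let $R$ be the restriction of $P_1Q_1$ to $P_1W$. It is self-adjoint, $0\le R\le I$, and $\|w_{k+1}\|^2=\langle w,R^kw\rangle$.

Under $\mu$, each $w_k$ is Gaussian and independent of $z_k$. Iterating $z_{k-1}=z_k+w_k$ gives
$$|\mathbb E_\mu e^{\mathrm isz}|\le\exp\Big(-\frac{s^2}{2}\sum_{k\ge1}\|w_k\|^2\Big).$$
The left side is positive for small $s\neq0$, so $M=\sum_{k\ge0}\langle w,R^kw\rangle$ is finite. In particular $R^nw\to0$.

Let $e_n=\sum_{k<n}R^kw$ and $y_n=Q_0e_n$. Then
$$P_1y_n=(I-R)e_n=w-R^nw,\qquad\|y_n\|^2=\langle e_n,w-R^nw\rangle\le M.$$
A weak limit point $y\in Q_0W$ of $(y_n)$ satisfies $P_1y=w$. Thus $z-y\in V_{00}$, which proves (4).

Exchanging $P_0$ with $P_1$, or $Q_0$ with $Q_1$, only changes the sign of $J$. So (4) also holds after either exchange. For $x\in P_0V$ we have
$$P_1Q_1x=-P_1Q_0x=Jx\in W.$$
Hence $Q_jx\in W+V_{0j}$ for both $j$, and $x\in W+V_{00}+V_{01}$. The case $x\in P_1V$ is symmetric.

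Since $J$ vanishes on each $V_{ij}$, the space $JW=JV$ is dense in $W$. As $J$ is skew-adjoint on $W$, its kernel there is zero. □

### A.5 Proof of Theorem 1

Part (ii) was shown after Lemma 9. Put $W_i^A=P_iW$ and $W_j^B=Q_jW$. Lemma 10 gives $P_iV=V_{i0}+V_{i1}+W_i^A$, and similarly for $Q_jV$. Part (iii) now follows from Lemma 8.

*Part (i).* The five $\sigma$-fields generate $\mathcal F$ by (iii). Rewards are $C_{00}^T$-measurable by Lemma 6(a). It remains to prove independence.

Fix $\mathbf a$. For $w\in W^T$, let $Z(w)$ be $X(w)$ centered under $\mathbb P_{\mathbf a}$, and let $v(w)$ be its variance. By positivity and (F2), $Z$ is continuous from $W^T$ to $L^2(\mathbb P_{\mathbf a})$. Take any real $C_{ij}^T$-measurable variables $Y_{ij}$ and set
$$\psi_{ij}(w)=e^{v(w)/2}\,\mathbb E_{\mathbf a}e^{\mathrm i(Y_{ij}+Z(w))}.$$
The Gaussian variable $Z(P_{1-i}w)$ is independent of the pair $(Y_{ij},Z(P_iw))$. So $\psi_{ij}(w)=\psi_{ij}(P_iw)$, and likewise $\psi_{ij}(w)=\psi_{ij}(Q_jw)$. By (F3) and Lemma 10, $(P_iQ_j)^nw\to0$. Hence $\psi_{ij}(w)=\psi_{ij}(0)$.

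Applying the first split and then the second gives
$$\mathbb E_{\mathbf a}e^{\mathrm i(\sum_{i,j}Y_{ij}+Z(w))}=\prod_{i,j}\mathbb E_{\mathbf a}e^{\mathrm i(Y_{ij}+Z(Q_jP_iw))}=e^{-v(w)/2}\prod_{i,j}\mathbb E_{\mathbf a}e^{\mathrm iY_{ij}}.$$
The $Y_{ij}$ are arbitrary, and the $Z(w)$ form a linear space generating $\sigma(W)^T$. This proves independence.

*Part (iv).* For $s,t\le T$, the form $\operatorname{Cov}_{\mathbf a}(f(O_s),g(O_t))$ is bounded on $W$, by continuity of $Z$. So it equals $\langle f,\Sigma g\rangle$ for a bounded *covariance operator* $\Sigma$. Independence of the factors makes $\Sigma$ commute with $P$ and $Q$, and hence with $J$.

Write $J=U|J|$ on $W$. Since $J$ is skew-adjoint and injective, $U$ is orthogonal, and it commutes with every $\Sigma$. By (2), $|J|$ commutes with $P_0$, and $UP_0=P_1U$. Thus $U$ maps $W_0^A$ onto $W_1^A$ and preserves all covariances. If $W\neq0$, take an orthonormal basis $(g_k)$ of $W_0^A$ and put $g_k'=Ug_k$. □

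### A.6 Proof of Corollary 2

*Part (i).* Let $(A_0,\dots,A_k)$ and $(B_0,\dots,B_l)$ be factorizations. For $i\ge1$, let $P_i$ now denote the projection of $V$ onto the $A_i$-measurable features, along the features measurable for the join of the other factors. Then $P_iP_{i'}=0$ for $i\ne i'$. By independence, $P_0=I-\sum_{i\ge1}P_i$ projects onto the $A_0$-measurable features. Define $Q_j$ in the same way.

If there are no twins, Theorem 1(iv) gives $W=0$ for every pair of splits. So all $P_i$ commute with all $Q_j$, and $P_iV=\sum_j(P_iV\cap Q_jV)$. Hence
$$A_i=\bigvee_j(A_i\wedge B_j),\qquad B_j=\bigvee_i(A_i\wedge B_j).\tag{5}$$
The fields $A_i\wedge B_j$ are independent as processes: first separate them by $i$, then by $j$. Rewards are measurable for $(A_0\wedge B_0)^T$ by Lemma 6(a). So these fields form a common refinement.

Conversely, let $N,N'$ be twins. Replace them by $H=\sigma(g_k+g_k':k\ge1)$ and $H'=\sigma(g_k-g_k':k\ge1)$. The two new arrays are jointly Gaussian and uncorrelated, so this is again a factorization. Choose a nonconstant $g_k$, and center $g_k,g_k'$ under $\mu$. Then
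$$\mathbb E\big[\mathbb E[g_k\mid N]\mid H\big]=\frac{g_k+g_k'}2,\qquad\mathbb E\big[\mathbb E[g_k\mid H]\mid N\big]=\frac{g_k}2.$$
A common refinement would make these conditional expectations commute, so none exists.

*Part (ii).* If two of the $A_i$ are twins, the rotation just described is not a grouping.

Conversely, take any factorization $(B_j)$. If every $Q_j$ commutes with every $P_i$, then (5) and primality put each $A_i$ inside one $B_j$, and we have a grouping. Otherwise fix $Q=Q_j$ for which $I_Q=\{i:P_iQ\ne QP_i\}$ is nonempty.

For $i\in I_Q$, apply Theorem 1 to the splits that single out $A_i$ and $B_j$. Its Gaussian space is nonzero. By primality, $A_i$ has no other part, so $P_iV$ is a Hilbert space of Gaussian features. Thus $H=\bigoplus_{i\in I_Q}P_iV$ is a Hilbert space of jointly Gaussian features. It is $Q$-invariant, since $Q$ commutes with the remaining $P_i$. On $H$, the maps $Q$ and $P_i$ are orthogonal projections commuting with all covariance operators.

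Since $Q$ is not block diagonal, $M=P_{i'}QP_i$ is nonzero for some distinct $i,i'\in I_Q$. A closed subspace whose orthogonal projection commutes with all covariance operators generates a process independent of the one generated by its orthogonal complement. Apply this to the kernel of $M$ in $P_iV$, and to the closure of its range in $P_{i'}V$. By primality, $M$ is injective on $P_iV$ and has dense range in $P_{i'}V$. Its polar part maps $P_iV$ onto $P_{i'}V$ and preserves all covariances. So $A_i$ and $A_{i'}$ are twins, and all their features are Gaussian. This proves both remaining claims. □

### A.7 Proof of Theorem 3

*Part (i).* Work in the reduction. In Theorem 1, $W_1^A+W_1^B$ is dense in $W$, since its orthogonal complement is $W_0^A\cap W_0^B=0$. Hence, for any two splits,
$$(A_0\wedge B_0,\ A_1\vee B_1)\quad\text{is a split.}\tag{6}$$
Let $N^\star$ be the join of all distractors. Since $L^2(\mu)$ is separable, countably many of them generate it. By (6) there are splits $(C_n,N_n)$ with $C_n$ decreasing and $N_n$ increasing to $N^\star$. Put $C^\star=\bigwedge_nC_n$. It is independent of $N^\star$ as a process, and it carries the rewards by Lemma 6(a).

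Limits of complementary $\sigma$-fields can fail to be complementary in general (see Tsirelson, 2014). Here the features prevent this. Write $f\in L$ as $f_n+g_n$, with $f_n$ measurable for $C_n$ and $g_n$ for $N_n$. Put $\xi_1=g_1$ and
$$\xi_{n+1}=g_{n+1}-g_n=f_n-f_{n+1}.$$
Then $\xi_{n+1}$ is $C_n$-measurable, while $\xi_1,\dots,\xi_n$ are $N_n$-measurable. So the $\xi_n$ are independent under $\mu$, and
$$\prod_{k\le n}|\mathbb E_\mu e^{\mathrm is\xi_k}|=|\mathbb E_\mu e^{\mathrm isg_n}|\ge|\mathbb E_\mu e^{\mathrm isf}|.$$
By (F4), $g_n-c_n$ converges almost surely, for some constants $c_n$, to an $N^\star$-measurable $g$. Then $f-g=\lim(f_n+c_n)$ is $C^\star$-measurable. Hence $C^\star\vee N^\star=\sigma(L)$, and $(C^\star,N^\star)$ is a split.

For any split $(A_0,A_1)$ we have $A_1\subseteq N^\star$. By (6), $(A_0\wedge C^\star,N^\star)$ is a split, and Lemma 6(c) gives $C^\star\subseteq A_0$. Uniqueness is immediate.

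*Part (ii).* By Lemma 8, $(\sigma(L_0),\sigma(L_1))$ is a split of the reduction, and $\sigma(L_0)$ is the reduction of $A_0$. So we may assume the environment is reduced.

Let $(C',N')$ be the canonical split of $A_0$. Then $(C',N'\vee A_1)$ splits the whole environment, so $C^\star\subseteq C'\subseteq A_0$. Decompose $f\in L_0$ along $(C^\star,N^\star)$. Its first component is $A_0$-measurable, and hence so is its second. Thus $(C^\star,N^\star\wedge A_0)$ splits $A_0$, which gives $C'\subseteq C^\star$.

*Part (iii).* By Lemma 7 and independence of $C^\star$ and $N^\star$, the law of the next core observation depends only on the action and the core history. The same is true of rewards. By induction, every value iterate started at zero is a function of the core history. These iterates converge uniformly to the optimal action values. □

## B FINITE-STATE THEORY

### B.1 Proof of Theorem 4

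Work in the reduction, which has the same hidden states. Let $u,v$ be action words. Let $f$ be a bounded function of the observations during $u$, and $g$ a bounded function of those during $v$. Conditioning on the hidden state between them gives
$$\mathbb E_{uv}[fg]=\alpha(u,f)^\top\beta(v,g),\qquad\alpha,\beta\in\mathbb C^n.\tag{7}$$
So every matrix of such expectations has rank at most $n$.

A nontrivial distractor is temporally dependent under some action word. Otherwise its densities would be products over time and its features would be constant, contrary to Lemma 8.

*There are no twins.* In a twin, temporal dependence gives two standardized jointly Gaussian variables $X,Y$, at different times, with correlation $\rho\ne0$. Consider the matrix
$$\mathbb E\,e^{\mathrm ijX+\mathrm ikY}=e^{-j^2/2}\,e^{-\rho jk}\,e^{-k^2/2},\qquad0\le j,k\le n.$$
It is a rescaled Vandermonde matrix with distinct nodes. Its rank is $n+1$, which contradicts (7).

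*There are at most $n-1$ distractors.* Let $N_1,\dots,N_k$ be nontrivial distractors in one factorization. For each $i$, temporal dependence gives words $u_i,v_i$ and bounded functions $f_i,g_i$ of the $N_i$-process with
$$\mathbb E_{u_i}f_i=0,\qquad\mathbb E_{u_iv_i}[f_ig_i]\ne0.$$
Add $f_0=g_0=1$, with empty words. For $i\ge1$ and $j\ne i$, independence gives $\mathbb E_{u_iv_j}[f_ig_j]=0$. The resulting matrix is triangular with nonzero diagonal, so $k+1\le n$.

Now factor $N^\star$ into as many nontrivial distractors as possible. Each is prime. For any other factorization $(B_j)$, equation (5) puts each prime inside one $B_j$, and Theorem 3 gives $C^\star\subseteq B_0$. By (5) again, each $B_j$ is the join of the factors it contains. □

### B.2 Proof of Theorem 5

We use the Sabidussi–Vizing theorem in the following form (Hammack et al., 2011). A finite connected graph has a representation as a Cartesian product of prime graphs, computable in polynomial time. Every representation of it as a Cartesian product arises by grouping those coordinates.

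Adding a constant to the rewards changes neither features nor splits. So while computing these we take the rewards to be nonnegative. In this proof $p_{\mathbf a}$ denotes the probability mass function.

*Step 1: reduction.* For a *probe* $\theta=(\mathbf a,t,a)$, define
$$v_\theta(o)=\big(p_{\mathbf a}(o,c),\ p_{\mathbf a}(o,c)\,r_{\mathbf a,a}(o,c)\big)_c,\qquad k_\theta(o,o')=\langle v_\theta(o),v_\theta(o')\rangle>0.$$
No feature separates $o$ from $o'$ exactly when $v_\theta(o)$ and $v_\theta(o')$ are proportional for every $\theta$. By the equality case of Cauchy–Schwarz, this means
$$k_\theta(o,o)\,k_\theta(o',o')-k_\theta(o,o')^2=0\quad\text{for all }\theta.\tag{8}$$
With $H_a=\sum_xG_{a,x}\otimes G_{a,x}$, we have
$$k_\theta(o,o')=(b_0\otimes b_0)^\top H_{a_1}\cdots H_{a_{t-1}}(G_{a_t,o}\otimes G_{a_t,o'})H_{a_{t+1}}\cdots H_{a_T}(\mathbf 1\otimes\mathbf 1+r_a\otimes r_a).$$
So, for fixed $o,o',a_t$, the expression in (8) is bilinear in a prefix vector and a suffix vector of dimension $n^4$. Both are generated by the matrices $H_a\otimes H_a$. Krylov closure finds bases of their spans, indexed by words of length at most $n^4$, in polynomial time (Tzeng, 1992). Testing pairs of basis vectors either proves (8) or returns a separating probe of polynomial length.

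Merge inseparable observations by summing their operators. This gives the reduction. Repeat the test on it to obtain a set $\Theta$ of at most $|\mathcal O|^2$ probes that separates all distinct observations.

*Step 2: an additive dissimilarity.* Put
$$\delta(o,o')=-\sum_{\theta\in\Theta}\log\frac{k_\theta(o,o')^2}{k_\theta(o,o)\,k_\theta(o',o')}.$$
This is finite, symmetric and nonnegative, and it vanishes exactly when $o=o'$. The numbers $e^{-\delta}$ are rationals of polynomial size, so the comparisons in Algorithm 1 can be made exactly.

A split identifies $\mathcal O$ with a product $\mathcal O_0\times\mathcal O_1$. Probabilities factor and rewards depend only on the core, so $v_\theta(y,z)$ is a tensor product of a vector depending on $y$ and one depending on $z$. Hence
$$\delta\big((y,z),(y',z')\big)=\delta_0(y,y')+\delta_1(z,z'),$$
where each $\delta_i$ is zero on the diagonal and positive off it.

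*Step 3: the graph.* If distinct $o,o'$ are not adjacent, some $x$ has both $\delta(o,x)$ and $\delta(x,o')$ strictly below $\delta(o,o')$. Induction over the finitely many values of $\delta$ shows that the graph is connected.

Fix a split. Points $(y,z)$ and $(y',z')$ that differ in both coordinates are not adjacent, as $x=(y,z')$ shows. For the pair $(y,z),(y',z)$ and a third point $(y'',z'')$, the detour has length
$$\delta_0(y,y'')+\delta_0(y'',y')+2\delta_1(z,z'').$$
Such a point blocks the edge exactly when this length is at most $\delta_0(y,y')$. A blocking point exists if and only if some $y''\notin\{y,y'\}$ satisfies $\delta_0(y,y'')+\delta_0(y'',y')\le\delta_0(y,y')$. This condition does not involve $z$. The same argument applies in the other coordinate. So every split represents the graph as a Cartesian product.

*Step 4: enumeration.* The graph has at most $\log_2|\mathcal O|$ prime factors, which leaves at most $|\mathcal O|$ candidate splits. For a candidate, let $p^0,p^1$ be the two marginal laws. Put $\rho_a(h)=p(h)\,b_h^\top r_a$, and let $\rho_a^0$ be its sum over the second observation coordinate. The candidate is a split exactly when
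$$p=p^0p^1\qquad\text{and}\qquad\rho_a=\rho_a^0\,p^1\quad\text{for all }a.$$
Each identity compares matrix-product representations of dimensions $n$ and $n^2$, so Krylov closure decides it in polynomial time.

We thus list all splits. The smallest listed core is $C^\star$, and the minimal nontrivial listed distractors are the primes. Summing the operators over the fibers of $C^\star$ gives the core POMDP.

*Step 5: the decision rank.* By the proof of Theorem 3(iii), a core-branching tree has the same value at a history as it has in the core POMDP at the corresponding core history. So $d^\star$ is the decision rank of the core POMDP. Its tree value vectors span the smallest space that contains the $r_a$ and is invariant under its operators (Anonymous, 2027, Section 3.3). Pairing this Krylov space with the span of the reachable beliefs computes $d^\star$, which completes (i).

The value iteration in Theorem 3(iii) also shows that finite-horizon optimal action values are attained by core-branching trees. Their values are linear functions of $d^\star$ basis columns, and letting the horizon grow proves (ii).

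Finally, by Theorem 3(ii), the core $A_0$ of any split has canonical core $C^\star$. Trees that branch on $C^\star$ are among those that branch on $A_0$, which gives the inequality in (iii). The invariance in (iii) is Theorem 3(ii) applied to the enlarged environment. □
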